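# A Short Proof of the Linear Convergence Rate of a Method with Parameter for Indirectly Positive Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Yang and He gave an explicit linear convergence rate for a one-parameter variant of the NQZ method, applied to an indirectly positive tensor with a positive initial vector. We prove this rate, with the same constant and for every real parameter $p\geqslant 1$, from one identity and the arithmetic–geometric mean inequality. The proof uses no Perron–Frobenius theorem, no minimax formula and no earlier convergence theorem. One index in the printed error bounds must be corrected, as an example shows. The same identity gives an explicit rate over blocks of iterations for weakly primitive tensors and, when $p>1$, for weakly irreducible nonnegative tensors.

**Keywords** Nonnegative tensor · Spectral radius · Indirectly positive tensor · Linear convergence

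**Mathematics Subject Classification** 15A18 · 15A69 · 65F15

## 1 Introduction

The spectral radius of a nonnegative tensor is commonly computed by power-type methods. Ng, Qi and Zhou introduced the basic one, the NQZ method, in [1], and Chang, Pearson and Zhang showed in [2] that it converges for primitive tensors. Explicit linear rates were found by Zhang and Qi [3] for essentially positive tensors, and by Zhang, Qi and Xu [4] for a shifted method on weakly positive tensors. For weakly primitive tensors, Friedland, Gaubert and Han [5] proved convergence, and Hu, Huang and Qi [6] proved global R-linear convergence. Both papers use Nussbaum's results on Hilbert's projective metric [7]. Later R-linear results include those of Lins [8] for a class of order-preserving homogeneous maps, and of Lv and Chen [9] for a shifted method on weakly irreducible quasi-positive tensors.

Li, Yang and He [10] added a parameter $p$ to the NQZ method. Their main result [10, Theorem 3.8] says that, for an indirectly positive tensor, each iteration shrinks the gap between the upper and lower estimates of the spectral radius by an explicit factor. Their proof keeps the iterates away from the boundary of the cone by means of the convergence theorems of [5,6]. It locates the spectral radius by the minimax formula, and obtains monotonicity and contraction by separate computations. We know of no other proof of this theorem. The R-linear results above do not supply its one-step factor.

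In this paper we give a proof that uses none of those theorems. The main point is that each new eigenvalue estimate is a weighted harmonic mean of geometric means of the old ones, with weights taken at the new iterate. This gives monotonicity and contraction together. Monotonicity then bounds the iterates directly, and a positive eigenvector appears as a limit point. The proof also gives a value for a constant that [10] only shows to exist, and it avoids a faulty step in the estimate there. We keep the hypothesis on the tensor and the rate, and we correct one index in the error bounds, which are false as printed.

Section 2 contains the definitions and the algorithm. The complete proof is in Sect. 3. Section 4 gives two further consequences, and Sect. 5 works out an example.

Throughout, $m,n\geqslant 2$, and inequalities between vectors or matrices are entrywise. For $J=(i_2,\cdots,i_m)\in\{1,\cdots,n\}^{m-1}$ we write $a_{iJ}=a_{ii_2\cdots i_m}$ and $x_J=x_{i_2}\cdots x_{i_m}$. The notation $l\in J$ means that $l$ occurs in $J$, and a sum over $l\in J$ counts each such $l$ once.

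## 2 Preliminaries

Let $\mathcal A=(a_{iJ})$ be a nonnegative tensor of order $m$ and dimension $n$.

**Definition 2.1** (see [6]) Put $(\mathcal Ax^{m-1})_i=\sum_J a_{iJ}x_J$. A complex number $\sigma$ is an eigenvalue of $\mathcal A$ if some nonzero $z\in\mathbb C^n$ satisfies $(\mathcal Az^{m-1})_i=\sigma z_i^{m-1}$ for all $i$. The spectral radius $\rho(\mathcal A)$ is the largest modulus of an eigenvalue.

**Definition 2.2** ([6,10]) The representation of $\mathcal A$ is the matrix $G=(g_{il})$ with
$$g_{il}=\sum_{J\ni l}a_{iJ}.$$
The tensor is weakly irreducible if $G$ is irreducible, weakly primitive if $G^N>0$ for some $N\geqslant1$, and indirectly positive if $G>0$.

The following is Algorithm 2.15 of [10], where $p$ is a positive integer. We allow any real $p\geqslant1$. The case $p=1$ is the NQZ method.

**Algorithm 2.3**

Step 1. Take $x^{(0)}>0$, $p\geqslant 1$ and $\varepsilon>0$. Put $q=\frac1{p(m-1)}$ and $k=0$.

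Step 2. Compute
$$\lambda_i^{(k)}=\frac{\big(\mathcal A(x^{(k)})^{m-1}\big)_i}{\big(x_i^{(k)}\big)^{m-1}},\qquad \bar\lambda^{(k)}=\max_i\lambda_i^{(k)},\qquad \underline\lambda^{(k)}=\min_i\lambda_i^{(k)},\qquad \Delta_k=\bar\lambda^{(k)}-\underline\lambda^{(k)}.$$

Step 3. Stop if $\Delta_k<\varepsilon$. If not, put $y_i^{(k)}=\big(\lambda_i^{(k)}\big)^q x_i^{(k)}$ and $x^{(k+1)}=y^{(k)}/\|y^{(k)}\|$, increase $k$ by one and return to Step 2.

If $\mathcal A$ is weakly irreducible, no row of $G$ vanishes, so all $x_i^{(k)}$ and $\lambda_i^{(k)}$ are positive. We study the infinite sequences obtained by ignoring the stopping test.

The rate is expressed through the following quantities of [10]. For $2\leqslant\nu\leqslant m$, let $S^{(\nu)}_{il}=\sum_{J:\,i_\nu=l}a_{iJ}$, and put
$$r_k=\frac{\min_i x_i^{(k)}}{\max_i x_i^{(k)}},\qquad 
\kappa=\frac{\underline\lambda^{(0)}}{\bar\lambda^{(0)}}\max_{2\leqslant\nu\leqslant m}\frac{\min_{i,l}S_{il}^{(\nu)}}{\max_{i,l}S_{il}^{(\nu)}},$$
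$$\beta=\min\{a_{iJ}+a_{jK}:\ i\neq j,\ a_{iJ}>0,\ a_{jK}>0\}.$$

## 3 Linear Convergence Analysis for Algorithm 2.3

We first compare one iteration with a linear map, then bound $r_k$, and then prove the theorem.

**Lemma 3.1** *Let $\mathcal A$ be weakly irreducible. Fix $k$ and suppose that $0<L\leqslant\lambda_l^{(k)}\leqslant U$ for all $l$. Put $y=x^{(k+1)}$ and*
$$h_{il}=\frac qU\sum_{J\ni l}\frac{a_{iJ}\,y_J}{y_i^{m-1}}.$$
*Then, for every $i$,*
$$\lambda_i^{(k+1)}-L\geqslant\sum_l h_{il}\big(\lambda_l^{(k)}-L\big),\qquad 
U-\lambda_i^{(k+1)}\geqslant\sum_l h_{il}\big(U-\lambda_l^{(k)}\big).\tag{3.1}$$
*In particular, the intervals $[\underline\lambda^{(k)},\bar\lambda^{(k)}]$ form a decreasing nested sequence.*

*Proof* Write $x=x^{(k)}$ and $\lambda_l=\lambda_l^{(k)}$. Fix $i$ and set
$$w_J=\frac{a_{iJ}\,y_J}{y_i^{m-1}},\qquad \mu_J=\lambda_i^{1-1/p}\lambda_{i_2}^q\cdots\lambda_{i_m}^q .$$
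The $w_J$ sum to $\lambda_i^{(k+1)}$. Since $y$ is proportional to $(\lambda_l^qx_l)_l$, we have $w_J/\mu_J=a_{iJ}x_J/(\lambda_ix_i^{m-1})$, and these numbers sum to $1$. Hence, for every real $c$,
$$\lambda_i^{(k+1)}-c=\sum_J w_J\Big(1-\frac c{\mu_J}\Big).\tag{3.2}$$
The exponents in $\mu_J$ are nonnegative and sum to $1$. The arithmetic–geometric mean inequality and $L\leqslant\lambda_l\leqslant U$ therefore give
$$1-\frac L{\mu_J}\geqslant\Big(1-\frac1p\Big)\Big(1-\frac L{\lambda_i}\Big)+q\sum_{\nu=2}^m\Big(1-\frac L{\lambda_{i_\nu}}\Big)\geqslant\frac qU\sum_{l\in J}(\lambda_l-L),\tag{3.3}$$
$$\frac U{\mu_J}-1\geqslant1-\frac{\mu_J}U\geqslant\Big(1-\frac1p\Big)\Big(1-\frac{\lambda_i}U\Big)+q\sum_{\nu=2}^m\Big(1-\frac{\lambda_{i_\nu}}U\Big)\geqslant\frac qU\sum_{l\in J}(U-\lambda_l).\tag{3.4}$$
Inserting these in (3.2), with $c=L$ and $c=U$ respectively, proves (3.1). The right sides of (3.1) are nonnegative, so the choice $L=\underline\lambda^{(k)}$, $U=\bar\lambda^{(k)}$ gives the nesting. ∎

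**Lemma 3.2** *If $\mathcal A$ is indirectly positive, then for every $k$,*
$$r_k\geqslant\frac{\min_{i,l}g_{il}}{\bar\lambda^{(0)}}>0\qquad\text{and}\qquad r_k\geqslant\kappa .$$

*Proof* Let $x_u$ and $x_v$ be the smallest and largest entries of $x=x^{(k)}$. By the nesting,
$$\bar\lambda^{(0)}x_u\geqslant\sum_J\frac{a_{uJ}x_J}{x_u^{m-2}}\geqslant\sum_Ja_{uJ}\max_{l\in J}x_l,\qquad 
\underline\lambda^{(0)}x_v\leqslant\sum_J\frac{a_{vJ}x_J}{x_v^{m-2}}\leqslant\sum_Ja_{vJ}\min_{l\in J}x_l .$$
Keeping only the terms with $v\in J$ in the first chain gives $\bar\lambda^{(0)}x_u\geqslant g_{uv}x_v$, which proves the first bound. Replacing the maximum and the minimum by $x_{i_\nu}$ instead gives
$$\bar\lambda^{(0)}x_u\geqslant\|x\|_1\min_{i,l}S^{(\nu)}_{il},\qquad \underline\lambda^{(0)}x_v\leqslant\|x\|_1\max_{i,l}S^{(\nu)}_{il}.$$
Dividing proves the second bound. ∎

**Theorem 3.3** *Let $\mathcal A$ be indirectly positive, and run Algorithm 2.3 with $x^{(0)}>0$ and $p\geqslant1$. Let $a>0$ be any lower bound of $\{r_k\}$, for instance $a=\min_{i,l}g_{il}/\bar\lambda^{(0)}$. Put*
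$$a_0=\max\{a,\kappa\},\qquad \alpha=1-\frac{\beta\,a_0^{m-1}}{p(m-1)\bar\lambda^{(0)}}<1 .$$
*Then $\bar\lambda^{(k)}$ and $\underline\lambda^{(k)}$ tend to $\rho(\mathcal A)$, and for all $k\geqslant0$,*
$$0\leqslant\bar\lambda^{(k+1)}-\rho(\mathcal A)\leqslant\bar\lambda^{(k+1)}-\underline\lambda^{(k+1)}\leqslant\alpha\big(\bar\lambda^{(k)}-\underline\lambda^{(k)}\big),$$
$$0\leqslant\rho(\mathcal A)-\underline\lambda^{(k+1)}\leqslant\bar\lambda^{(k+1)}-\underline\lambda^{(k+1)}\leqslant\alpha\big(\bar\lambda^{(k)}-\underline\lambda^{(k)}\big).$$

*Proof* Apply Lemma 3.1 with $L=\underline\lambda^{(k)}=\lambda_s^{(k)}$ and $U=\bar\lambda^{(k)}=\lambda_t^{(k)}$. Since $n\geqslant2$, we can choose $i\neq j$ with $\lambda_i^{(k+1)}=\bar\lambda^{(k+1)}$ and $\lambda_j^{(k+1)}=\underline\lambda^{(k+1)}$. Keeping one term of each sum in (3.1) gives $U-\bar\lambda^{(k+1)}\geqslant h_{is}\Delta_k$ and $\underline\lambda^{(k+1)}-L\geqslant h_{jt}\Delta_k$. Thus
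$$\Delta_{k+1}\leqslant(1-h_{is}-h_{jt})\Delta_k.\tag{3.5}$$
We have $r_{k+1}\geqslant a_0$ by Lemma 3.2, and $U\leqslant\bar\lambda^{(0)}$. Each of the sums $g_{is}$ and $g_{jt}$ contains a positive entry of $\mathcal A$, so
$$h_{is}+h_{jt}\geqslant\frac{q\,a_0^{m-1}}{\bar\lambda^{(0)}}(g_{is}+g_{jt})\geqslant\frac{q\,a_0^{m-1}\beta}{\bar\lambda^{(0)}}=1-\alpha .$$
Hence $\Delta_{k+1}\leqslant\alpha\Delta_k$, and the nested intervals shrink to a point $\lambda^*$ that lies in all of them.

It remains to show that $\lambda^*=\rho(\mathcal A)$. The unit vectors $x^{(k)}$, $k\geqslant1$, have a limit point $x^*$, and $x^*>0$ because $r_k\geqslant a$. By continuity, $x^*$ is an eigenvector with eigenvalue $\lambda^*$. Given any eigenvalue $\sigma$ with eigenvector $z$, scale $z$ so that $|z_l|\leqslant x_l^*$ for all $l$, with equality for at least one $l$. For that $l$,
$$|\sigma|(x_l^*)^{m-1}=\big|(\mathcal Az^{m-1})_l\big|\leqslant\big(\mathcal A(x^*)^{m-1}\big)_l=\lambda^*(x_l^*)^{m-1}.$$
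So $|\sigma|\leqslant\lambda^*$, and $\lambda^*=\rho(\mathcal A)$. ∎

**Remark 3.4** Theorem 3.3 is Theorem 3.8 of [10], with the same $\alpha$, $\beta$ and $a_0$. There the leftmost errors are printed with index $k$ in place of $k+1$, and Example 5.1 refutes that version. The number $a$ is obtained in [10] from the convergence of $\{x^{(k)}\}$, without a formula. Lemma 3.2 makes a rate $\alpha<1$ computable in advance, even when $\kappa=0$.

**Remark 3.5** The estimate in [10] uses weights at the old iterate $x^{(k)}$. In the second inequality of its main chain, a factor $(\underline\lambda^{(k)})^{(m-2)q}$ in a subtracted term is replaced by $(\bar\lambda^{(k)})^{(m-2)q}$. For $m\geqslant3$ this goes in the wrong direction. With weights at the new iterate, as in (3.2), no such factor arises.

**Remark 3.6** Several ingredients are not new. Shrinking a maximum minus a minimum by keeping one term on each side is the classical argument for positive stochastic matrices (see [11]), and [3,10] follow this plan for tensors. The computation giving $r_k\geqslant\kappa$ is that of [10, Lemma 3.7], which parallels a bound for Perron vectors in [12]. The final comparison of $z$ with $x^*$ is standard in Perron–Frobenius theory. The simplification comes from identity (3.2), and from using the first bound of Lemma 3.2 in place of a convergence theorem.

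## 4 Linear Convergence Analysis for Two Other Classes of Tensors

The results of this section are not needed for Theorem 3.3. The first replaces $a_0^{m-1}$ by $a_0$ under a stronger hypothesis.

**Corollary 4.1** *Let $\mathcal A$ be nonnegative with $a_{i\cdots il}>0$ for all $i,l$, and put $\beta_1=2\min_{i,l}a_{i\cdots il}$. Then Theorem 3.3 also holds with $\alpha$ replaced by*
$$\alpha_1=1-\frac{\beta_1a_0}{p(m-1)\bar\lambda^{(0)}}.$$

*Proof* The tensor is indirectly positive. The single term $J=(i,\cdots,i,l)$ shows that $h_{il}\geqslant q\,a_{i\cdots il}\,a_0/\bar\lambda^{(0)}$. Insert this in (3.5). ∎

**Remark 4.2** This is the rate of [10, Theorem 3.9], without the assumption made there that all other entries vanish. It therefore applies to the tensor obtained from any nonnegative tensor by adding $\varepsilon$ to each entry $a_{i\cdots il}$. With $p=1$, this gives the contraction estimate for the modified NQZ method in [10, Theorem 4.5].

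The second result allows zeros in $G$. R-linear convergence in this setting is known from [5,6,8], and we include the result because (3.1) gives it directly with explicit constants. For weakly irreducible $\mathcal A$, let $\gamma$ be the least positive entry of $G$, and put
$$b=\Big(\frac{\gamma}{\bar\lambda^{(0)}}\Big)^{\sum_{j=0}^{n-2}(m-1)^j},\qquad 
H=\frac1{\bar\lambda^{(0)}}\Big[\Big(1-\frac1p\Big)\underline\lambda^{(0)}I+q\,b^{m-1}G\Big].$$

**Theorem 4.3** *Let $\mathcal A$ be a weakly irreducible nonnegative tensor, and run Algorithm 2.3 with $x^{(0)}>0$ and $p\geqslant1$. Suppose that $p>1$ or that $\mathcal A$ is weakly primitive. Then $H^N>0$ for some $N$, and $N=n-1$ suffices if $p>1$. If $\eta$ is the least entry of such an $H^N$, then for all $k\geqslant0$,*
$$\underline\lambda^{(k)}\leqslant\rho(\mathcal A)\leqslant\bar\lambda^{(k)},\qquad \Delta_{k+N}\leqslant(1-n\eta)\Delta_k .$$

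*Proof* In the directed graph of $G$, any vertex can be reached from any other in at most $n-1$ steps. If $p>1$, the diagonal of $H$ is positive, so $H^{n-1}>0$. If $G^N>0$, then $H^N>0$.

Next we show that $r_k\geqslant b$. Scale $x=x^{(k)}$ so that its smallest entry is $x_u=1$. Whenever $g_{il}>0$, the nesting gives
$$\bar\lambda^{(0)}x_i^{m-1}\geqslant(\mathcal Ax^{m-1})_i\geqslant\gamma x_l .$$
The case $i=u$ shows that $\bar\lambda^{(0)}/\gamma\geqslant1$. Applying the inequality along a path of length at most $n-1$ from $u$ then gives $x_l\leqslant1/b$ for every $l$.

Now retain the terms with coefficient $1-1/p$ in (3.3) and (3.4), and use $\sum_Jw_J\geqslant\underline\lambda^{(0)}$. This shows that (3.1) holds with $H$ in place of $(h_{il})$ whenever $U\leqslant\bar\lambda^{(0)}$. Fix $L=\underline\lambda^{(k)}$ and $U=\bar\lambda^{(k)}$, which remain valid bounds at all later steps. With $e=(1,\cdots,1)^{\mathrm T}$, applying the inequalities $N$ times gives
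$$\lambda^{(k+N)}-Le\geqslant H^N\big(\lambda^{(k)}-Le\big),\qquad Ue-\lambda^{(k+N)}\geqslant H^N\big(Ue-\lambda^{(k)}\big).$$
Adding the smallest entries of the two left sides, we obtain
$$\Delta_k-\Delta_{k+N}\geqslant\eta\sum_l\big[(\lambda_l^{(k)}-L)+(U-\lambda_l^{(k)})\big]=n\eta\Delta_k .$$
The nested intervals therefore shrink to a point. The last paragraph of the proof of Theorem 3.3, with $b$ in place of $a$, identifies this point as $\rho(\mathcal A)$. ∎

## 5 A Numerical Example

For the tensor of [10, Example 2.11], the iteration can be solved in closed form.

**Example 5.1** Let $m=3$, $n=2$ and $a_{112}=a_{212}=1$, with all other entries zero. Then every entry of $G$ is $1$, and $\beta=2$, $\kappa=0$, $\rho(\mathcal A)=1$. Start from $x^{(0)}=(1,\tau)^{\mathrm T}$ with $\tau>1$, and put $\tau_k=x_2^{(k)}/x_1^{(k)}$. Then
$$\bar\lambda^{(k)}=\tau_k,\qquad \underline\lambda^{(k)}=r_k=\frac1{\tau_k},\qquad \tau_{k+1}=\tau_k^{1-1/p}.$$
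Lemma 3.2 gives $a=1/\tau$, which is exactly $\inf_kr_k$. With this choice,
$$\alpha=1-\frac1{p\tau^3},\qquad \frac{\Delta_1}{\Delta_0}=\frac{\tau^{1-1/p}-\tau^{-(1-1/p)}}{\tau-\tau^{-1}}.$$
Both quantities tend to $1-1/p$ as $\tau\to1$. So $\beta$ cannot be replaced in Theorem 3.3 by $C\beta$ for any absolute constant $C>1$.

Finally, take $p=1$. Then $\Delta_1=0$, while $\bar\lambda^{(0)}-\rho(\mathcal A)=\tau-1$ and $\rho(\mathcal A)-\underline\lambda^{(0)}=1-1/\tau$ are positive. The errors at step $k$ are therefore not bounded by $\Delta_{k+1}$, and the correction in Remark 3.4 is necessary.
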